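# Estimating Precision-Recall Curves with Constant Annotation Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, how many annotations are needed to approximate the precision function of a weakly monotone list of $N$ ranked items, beyond the usual initial segment. The best previous algorithm, ADASTRAT, has a regret of $\log\log N$ in precision queries, each of which consumes many annotations. Our algorithm, RECSTRAT, has *constant* regret in annotations, on every curve, against an oracle that is told the curve to within $1+25\epsilon$ and must refine it to $1+\epsilon$. With precision at least $p_{\min}$, noise rate $\eta$, and failure probability $\delta$, its worst-case cost is

$$O\left(\frac{\min\{L,1/\epsilon\}\,\ln(L/\delta)}{(1-2\eta)^2\,\epsilon^2\,p_{\min}}\right),$$

where $L\le\log_2N$ is the number of rank doublings covered. This is optimal in all parameters simultaneously. The upper bounds hold for all monotonicity parameters. The matching lower bounds, and hence the constant regret, hold once these parameters exceed a threshold polynomial in $\log(N/\delta)$, $1/\epsilon$, and $1/p_{\min}$.

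## 1 INTRODUCTION

A model that produces millions of facts or paraphrases usually ranks them by confidence. To decide how much of the list to trust, a user needs to know the fraction of valid items above each cutoff. Validity must often be judged by people, so the cost of learning this curve is the number of judgments purchased.

Sabharwal and Sedghi (2017) showed that $O(\log N\log\log N)$ annotations suffice under a weak monotonicity assumption. Sabharwal and Xue (2018) then introduced ADASTRAT, which chooses adaptively the ranks at which it queries the precision. Their main regret theorem bounds its number of queries by $Q=O((\mathrm{OPT}+1)\log\log_{1+\epsilon}N)$, where OPT is the number needed by an oracle that knows the curve. With noiseless labels, answering these queries takes

$$O\left(\frac{Q\ln(Q/\delta)}{\epsilon^2p_{\min}^2}\right)$$

annotations. Their lower bound counts only queries, so it leaves open how many annotations are necessary.

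We answer this question with an algorithm called RECSTRAT, for recall-stratified sampling. It moves up from the bottom of the list, alternating two steps. A *scan* estimates the curve until recall has fallen by a constant factor, using strata learned from the data. A *skip* then passes over any stretch on which precision hardly changes.

In terms of the same OPT, and for fixed noise rate, RECSTRAT uses

$$O\left(\frac{(\mathrm{OPT}+1)\,\big(\log\log N+\ln(1/\delta)\big)}{\epsilon^2p_{\min}}\right)$$

annotations (Theorem 4). The product of two logarithms becomes a sum, and $p_{\min}^{-2}$ becomes $p_{\min}^{-1}$. For fixed $\epsilon,\delta,p_{\min}$, the bound falls from $\log\log N\cdot\log\log\log N$ to $\log\log N$. RECSTRAT does not need to know $p_{\min}$. It also reaches any accuracy $1+\epsilon$ at any known noise rate $\eta<1/2$, whereas the guarantee for ADASTRAT stops at $1+\eta$.

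Our main result is that this algorithm is optimal curve by curve. We define an explicit quantity $H$ and show that $H/(1-2\eta)^2$ is the order of the cost even for an oracle that already knows the curve approximately (Theorem 2). RECSTRAT attains this cost with no such knowledge (Theorem 3). The tight worst-case rate follows (Corollary 1).

### 1.1 RELATED WORK

Our setting is that of Sabharwal and Xue (2018), which is the closest earlier work. One of our hard families extends theirs, in which the curve chooses between two paths in each of many windows.

Adaptive guarantees from exact function values are known, up to logarithmic factors, for Lipschitz integration (Baran et al., 2008) and for monotone approximation in $L^p$ (Gaillard et al., 2023). We observe only labels of single items, and so must account for sampling error.

Lee and Valiant (2021) found the optimal cost of estimating *one* proportion from repeated noisy labels, even with unknown noise rates bounded away from $1/2$. We borrow their idea of an asymmetric random walk that quickly abandons unsurprising items. Our lower bound, like theirs, decomposes information item by item.

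Our skip step adapts noisy binary search (Burnashev and Zigangirov, 1974; Karp and Kleinberg, 2007). It uses the idea of Gretta and Price (2024) of testing quantiles of the probed positions. Meister and Nietert (2021) applied noisy search to estimating an entire distribution function.

Our scan step combines Neyman (1934) allocation with one sample per stratum (Haber, 1966). Learning the strata was studied for integration by Carpentier and Munos (2013). We prove every variant that we use.

## 2 PRELIMINARIES

Let $T=(t_1,\dots,t_N)$ be a ranked list with labels $v(t_i)\in\{0,1\}$. An *annotation* returns the label of a chosen item, flipped with a known probability $\eta<1/2$. Flips are independent, also across repeated annotations of one item.

For real $x\in(0,N]$, let $v(x)=v(t_{\lceil x\rceil})$ and

$$S(x)=\int_0^xv,\qquad p(x)=S(x)/x.$$

At integers, $p$ is the usual **precision function** and $S(x)/S(N)$ is the recall. We assume $p(N)>0$. A $(1+\epsilon)$-approximation of $p$ is a function $\tilde p$ with $p/(1+\epsilon)\le\tilde p\le(1+\epsilon)p$ at the integer ranks under consideration.

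Throughout, $\epsilon\le1/100$, $\delta\le1/20$, and all implied constants are absolute. We write

$$\alpha=\frac{\epsilon}{10},\qquad \Gamma=\frac1{(1-2\eta)^2},\qquad w(u)=\frac{1-u+\epsilon}{\epsilon^2u}\quad(0<u\le1),$$

and put $w(u)=w(1)$ for $u>1$. The function $w$ is non-increasing, and $w(e^{-c\epsilon}u)=O(w(u))$ for each fixed $c$.

### 2.1 POINT TESTS: NOISY ANNOTATIONS

Three tools, proved in Appendix A.1, handle the noise. The first checks a guessed label, and is cheap when the guess is right.

**Lemma 1.** *Given a point $x$, a bit $z$, and $\phi\in(0,1]$, let $\xi=\mathbf 1[v(x)\ne z]$. One can produce a random variable with mean $\xi$ and variance at most $9(\xi+\phi)$, using $O(\Gamma(1+\xi/\phi))$ annotations in expectation.*

**Lemma 2.** *Let $f$ be the fraction of an interval on which $v\ne z$, and let $0<\Delta\le\phi\le1$. With $O(\Gamma\phi/\Delta^2)$ annotations, one can distinguish $f\le\phi-\Delta$ from $f\ge\phi$ with error probability at most $0.05$. In particular, a* test at level $u$ *distinguishes $p(x)\le u$ ("low") from $p(x)\ge e^\alpha u$ ("high") with this error probability and $O(\Gamma w(u))$ annotations.*

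**Lemma 3.** *With probability at least $1-\delta$, a procedure $\mathrm{COUNT}(\delta)$ returns $s$ with $s\le S(N)=O(s)$ after $O(\Gamma\ln(1/\delta)/p(N))$ annotations.*

### 2.2 WEAK MONOTONICITY

**Definition 1** (Sabharwal and Sedghi, 2017). *For positive integers $\tilde r,m$, a list is* weak monotone *if $p(r_2)\le p(r_1)$ for all integer ranks with $r_1\ge\tilde r$ and $r_2-r_1\ge m$.*

Put $r_0=\tilde r+\lceil(m+2)(1+1/\alpha)\rceil$ and $L=\log_2(N/r_0)$, and assume $L\ge2$. Our upper bounds use only the following consequence of weak monotonicity:

$$p(y)\le e^\alpha p(x)\qquad(r_0\le x\le y\le N).\tag{1}$$

To see it, let $x'=x-m-2$. Since $p$ is monotone between consecutive integers, Definition 1 gives $p(y)\le p(x')\le S(x)/x'\le(1+\alpha)p(x)$.

We call the ranks below $r_0$ the *head*. Up to a constant factor in length, this is the segment that ADASTRAT labels exhaustively. Until Section 4.3, the task is to output a $(1+\epsilon)$-approximation on $[r_0,N]$.

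Sabharwal and Xue associate with each set of exact queries an envelope containing $p$. Its lower boundary at $r$ is the maximum of one term per query $y$. That term is $S(y)/r$ if $y\le r$, and $p(y)$ if $y>r+m$; we will not need the remaining case. We take their OPT to be the fewest queries whose envelope certifies the approximation, meaning that its boundaries are within a factor $(1+\epsilon)^2$.

**Theorem 1** (Sabharwal and Xue, 2018, Theorems 6 and 8). *Let $\beta>1+\eta$. On a weak monotone list with $p\ge p_{\min}$, ADASTRAT makes $Q\le(\mathrm{OPT}+1)(1+\log_2\log_{1+\epsilon}N)+1$ queries. With probability at least $1-\delta$, it returns a $\beta(1+\epsilon)$-approximation from $O(r_0)$ exact labels and $O\big(Q\ln(Q/\delta)/((\beta-1-\eta)^2p_{\min}^2)\big)$ annotations.*

We use Theorem 1 only for comparison.

## 3 CHARACTERIZING THE COST OF A PRECISION FUNCTION

The cost has two parts. The first is that of counting the positives. For an interval $J$, let $\mu(J)$ be the measure of the part of $J$ carrying its less frequent label. For a finite partition $\mathcal P$ of $(0,R]$ into intervals, define

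$$V(\mathcal P,a)=\frac1{a^2}\Big(\sum_{J\in\mathcal P}\sqrt{|J|\,(\mu(J)+a)}\Big)^2 .$$

Let $W$ be the infimum of $V(\mathcal P,\epsilon S(N))$ over partitions of $(0,N]$ with no cut in $(0,r_0)$. Changing $a$ by a constant factor changes $V$ by at most a constant factor. Directly from the definition,

$$V(\{(0,R]\},\epsilon S(R))\le2w(p(R)),\qquad \frac1{\epsilon p(N)}\le W\le2w(p(N)).\tag{2}$$

The second part is the cost of following the curve as recall decreases. Call a continuous function $g:(0,N]\to(0,1]$ a *shape* if $g$ is non-increasing and $G(x)=xg(x)$ is non-decreasing. Then $G$ is Lipschitz, and the *density* $G'$ lies in $[0,g]$ almost everywhere.

For a shape $g$ and $j\ge0$, let $\rho_j$ be the least $x$ with $G(x)=2^{-j}G(N)$, and let $\pi_j=g(\rho_j)$. Thus $\pi_j$ is the precision at recall $2^{-j}$. Let $n$ count the indices $j\ge1$ with $\rho_j\ge r_0$. Since $\rho_{j+1}\le\rho_j/2$, we have $n\le L$.

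Split $1,\dots,n$ into $K$ *blocks* of nearly equal precision. The first starts at $c_1=1$, and block $i+1$ starts at the first index $c_{i+1}$ with $\pi_{c_{i+1}}>e^\epsilon\pi_{c_i}$. Put $c_{K+1}=n+1$, with $K=0$ if $n=0$, and define

$$\ell_i=c_{i+1}-c_i,\qquad D(g)=\sum_{i=1}^Kw(\pi_{c_i})\ln\frac{i\,\ell_i}{\delta}.$$

We apply this to the *interpolated precision*

$$\bar p(x)=\max\{p(y):\max(x,r_0)\le y\le N\}.$$

It is a shape, because $\bar S(x)=x\bar p(x)$ is the maximum over $y\in[r_0,N]$ of the non-decreasing functions $x\,p(\max(x,y))$. By (1), $p\le\bar p\le e^\alpha p$ on $[r_0,N]$.

**Definition 2.** *The* complexity *of a weak monotone list $T$ is $H(T)=W\ln(1/\delta)+D(\bar p)$.*

**Definition 3.** *A weak monotone list is* close *to $T$ if its precision function is a $(1+25\epsilon)$-approximation of that of $T$ on $[r_0,N]$. Let $\mathrm{OPT_A}(T)$ be the least $M$ for which some algorithm, on every list close to $T$, solves the task within $M$ annotations with probability at least $1-\delta$. This algorithm may be tailored to $T$.*

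Write $m_0(u)=900\ln^3(N/\delta)/(\epsilon u)^2$. Theorems 3 and 5 below give the two directions of our characterization.

**Theorem 2.** *If $T$ is weak monotone and $\min\{\tilde r,m\}\ge m_0(p(N))$, then*

$$\mathrm{OPT_A}(T)=\Theta\big(\Gamma H(T)\big).$$

Some condition on the monotonicity parameters is necessary. For $\tilde r=m=1$, every admissible list consists of ones followed by zeros. The oracle then needs only $O(1)$ noiseless annotations, although $H\ge1/\epsilon$.

## 4 THE RECSTRAT ALGORITHM

The algorithm uses two subroutines, analyzed in Appendices A.2 and A.3. SCAN bisects $(0,R]$ until each piece is nearly pure, and then samples each piece in proportion to the square root of its length. It needs no monotonicity.

**Lemma 4.** *Let $0<a\le R\le N$. With probability at least $1-\delta$, $\mathrm{SCAN}(R,a,\delta)$ returns $\hat S$ with $|\hat S-S|\le a$ on $(0,R]$ after $O(\Gamma\inf_{\mathcal P}V(\mathcal P,a)\ln(1/\delta))$ annotations. The infimum is over all finite partitions of $(0,R]$ into intervals.*

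SKIP searches among $A,A/2,A/4,\dots$ for the place where precision passes a level $u$.

**Lemma 5.** *Assume (1), $A\ge r_0$, and $p(A)\le u$. Let $h^*$ be the largest $h$ such that $A2^{-h}\ge r_0$ and $p(A2^{-j})\le u$ for $j=0,\dots,h$. With probability at least $1-\delta$, $\mathrm{SKIP}(A,u,\delta)$ uses $O(\Gamma w(u)\ln((h^*+2)/\delta))$ annotations and returns $R\in[r_0,A]$ such that*

$$p(R)<e^{3\alpha}u,\qquad\text{and either }R/2<r_0\text{ or }p(R/2)>e^{-2\alpha}u.$$

**Algorithm 1: RECSTRAT.** Set $R\leftarrow N$ and $s\leftarrow\mathrm{COUNT}(\delta/2)$. For $k=1,2,\dots$, with $\delta_k=\delta/(8k^2)$:

1. Set $\hat S\leftarrow\mathrm{SCAN}(R,\alpha s/20,\delta_k)$.
2. Set $A\leftarrow\inf\{x:\hat S(x)\ge\hat S(R)/4\}$, and $\tilde p(x)\leftarrow\hat S(x)/x$ on $[A,R]$.
3. If $A\le r_0$, return $\tilde p$.
4. Set $b\leftarrow\tilde p(A)$ and $R\leftarrow\mathrm{SKIP}(A,e^{5\alpha}b,\delta_k)$.
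5. Set $\tilde p(x)\leftarrow b$ on $[R,A)$, and $s\leftarrow e^{-2\alpha}bR$.

**Theorem 3.** *Let $T$ be weak monotone. On $T$, and on every list close to $T$, with probability at least $1-\delta$, RECSTRAT returns a $(1+\epsilon)$-approximation of the input's precision function on $[r_0,N]$ after $O(\Gamma H(T))$ annotations.*

The idea is that each round both divides recall by a constant and multiplies precision by at least $e^\alpha$. Each block therefore pays for only $O(1)$ rounds. The expensive, low-precision rounds come first, and so receive the largest shares of $\delta$. The proof is in Appendix A.4.

### 4.1 REGRET BOUNDS

We now compare RECSTRAT with both oracles.

**Theorem 4.** *On a weak monotone list $T$, with probability at least $1-\delta$, RECSTRAT is correct and its number of annotations is*

$$O\left(\frac{\min\{\mathrm{OPT}+1,\;L,\;1/\epsilon\}\,\ln(L/\delta)}{(1-2\eta)^2\,\epsilon^2\,p(N)}\right).$$

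*If $\min\{\tilde r,m\}\ge m_0(p(N))$, this number is also $O(\mathrm{OPT_A}(T))$.*

The first bound rests on showing that an envelope certificate needs one query for every four blocks (Appendix A.5). The two oracles differ in one important respect. The oracle behind OPT knows where each small drop in precision occurs. The oracle behind $\mathrm{OPT_A}$ must locate these drops, and the terms $\ln\ell_i$ in $H$ are the price of doing so.

### 4.2 MATCHING LOWER BOUND

For a shape $g$, let $\mathcal N(g)$ be the set of weak monotone lists whose precision lies between $(1-20\epsilon)g$ and $e^{2\alpha}g$ at all integer ranks in $[r_0,N]$. Every list in $\mathcal N(\bar p)$ is close to $T$.

**Theorem 5.** *Let $g$ be a shape with $\min\{\tilde r,m\}\ge m_0(g(N))$. Suppose that on every list in $\mathcal N(g)$, an algorithm solves the task within $M$ annotations with probability at least $1-\delta$. Then $M=\Omega(\Gamma D(g))$. If $g$ is the interpolated precision of a weak monotone list $T$, then $M=\Omega(\Gamma H(T))$.*

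The proof (Appendices A.6 and A.7) uses two families of shapes. The first hides a drop of relative size $3\epsilon$ at one of $2\ell_i$ places in block $i$. The second lowers the total count, spreading the change so that no item reveals much about it. Taking $g$ to be a power law gives the worst-case rate (Appendix A.8).

**Corollary 1.** *Let $p_{\min}\le1/8$ and $\min\{\tilde r,m\}\ge m_0(p_{\min})$. Over weak monotone lists with $p(N)\ge p_{\min}$, the optimal worst-case number of annotations is*

$$\Theta\left(\frac{\min\{L,1/\epsilon\}\,\ln(L/\delta)}{(1-2\eta)^2\,\epsilon^2\,p_{\min}}\right).$$

### 4.3 STRATIFIED SAMPLING FOR THE HEAD

The head can be labeled exhaustively, as in Theorem 1. It can also be sampled, without exact labels and at a cost nearly logarithmic in its length.

**Corollary 2.** *If $p\ge p_{\min}$ on $[1,r_0]$, then with probability at least $1-\delta$, a $(1+\epsilon)$-approximation on $[1,r_0]$ can be found with $O\big(\Gamma\ln r_0\cdot\ln(\ln(r_0)/\delta)/(\epsilon^2p_{\min})\big)$ annotations.*

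To see this, run Algorithm 1 on the first $r_0$ items, replace SKIP by $R\leftarrow A$, and stop when $A\le1$. The accuracy argument of Appendix A.4 then needs no monotonicity. Each round divides $S(R)$ by at least 3, and $S(1)=1$, so there are $O(\ln r_0)$ rounds. By (2), round $k$ costs $O(\Gamma w(p_{\min})\ln(k/\delta))$, and COUNT costs no more than this.

## 5 CONCLUSION

The annotation cost of a precision curve is that of one well-stratified count, plus one noisy search for each block of nearly constant precision. RECSTRAT attains this cost without prior information about the curve. We have not optimized its constants or evaluated it empirically. Tight bounds for the head, for monotonicity parameters below $m_0$, and for an unknown noise rate remain open.

## A APPENDIX: PROOFS

A majority of $O(\Gamma)$ annotations errs with a known probability at most $1/3$. A further random flip makes this probability exactly $1/3$. In A.1–A.4 we therefore assume $\eta=1/3$ and omit the factor $\Gamma$.

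### A.1 Proofs of Lemmas 1–3

**Lemma 1.** Start a walk at 0 and annotate $x$ repeatedly. Step up when the answer differs from $z$, and down otherwise. Stop at $-1$ or at an integer barrier $B\ge1$. By the gambler's ruin formula, the walk reaches $B$ with probability $h_\xi$, where

$$h_0=\frac1{2^{B+1}-1}\le2^{-B},\qquad h_1=\frac{2^B}{2^{B+1}-1}\ge\frac12,\qquad h_1-h_0\ge\frac13.$$

Its drift is $\pm1/3$, so its expected length is at most 3 if $\xi=0$ and at most $3B$ if $\xi=1$.

Take $B=\lceil1/\phi\rceil$ and output $(\mathbf 1[\text{the walk reaches }B]-h_0)/(h_1-h_0)$. The mean is $\xi$, the variance is at most $9h_\xi\le9(\xi+\phi)$, and the expected cost is at most $3+6\xi/\phi$.

**Lemma 2.** Apply Lemma 1 at $t=\lceil2000\phi/\Delta^2\rceil$ independent uniform points. Each result has mean $f$ and variance at most $10(f+\phi)$. Compare their average with $\phi-\Delta/2$. Under either hypothesis, Chebyshev's inequality bounds the error probability by

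$$\frac{10(f+\phi)}{t\,(f-\phi+\Delta/2)^2}\le\frac{80\phi}{t\Delta^2}\le0.04.$$

If the cost reaches $900t$, stop and answer "$f\ge\phi$". When $f\le\phi$, the expected cost is at most $9t$, so stopping adds at most $0.01$ to the error probability.

For the test at level $u$, answer "low" if $e^\alpha u>1$. Otherwise use the interval $(0,x]$ and $\Delta=(e^\alpha-1)u$. Take $(z,\phi)=(0,e^\alpha u)$ if $u\le1/2$, and $(z,\phi)=(1,1-u)$ if $u>1/2$. In both cases $\phi/\Delta^2=O(w(u))$.

**Lemma 3.** Write $u=p(N)$. A *trial* draws uniform items one after another. On the $j$th it runs the walk with $z=0$ and barrier $B_j=\lceil\log_2(200j^2)\rceil$. The trial halts when a walk reaches its barrier.

The probability that a negative item halts the trial is at most $\sum_j2^{-B_j}<0.01$. The probability of a positive among the first $0.01/u$ draws is at most $0.01$. Each draw halts the trial with probability at least $u/2$, so the expected cost is at most

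$$\sum_j(1-u/2)^{j-1}(3+3uB_j)=O(1/u).$$

Hence, for an absolute constant $C$, the cost lies in $(0.01/u,\,C/u]$ with probability at least $0.9$.

Run $O(\ln(1/\delta))$ independent trials in parallel, one annotation each per time step, until the time $\tau$ at which half have halted. By Hoeffding's inequality, $\tau$ lies in the same range with probability at least $1-\delta$. Return $s=0.01N/\tau$. ∎

### A.2 Proof of Lemma 4

**Building the strata.** Process intervals recursively, starting from $(0,R]$. An interval $I$ with $|I|\le2a$ is a leaf, with guess $z_I=0$. For longer $I$, apply Lemma 2 with $\phi=2a/|I|$ and $\Delta=a/|I|$, for both values of $z$. If a test reports the smaller fraction, make $I$ a leaf with that guess $z_I$. Otherwise split $I$ in half.

At depth $h$, use majorities of $O(h+\ln(1/\delta))$ runs, so that each interval errs with probability at most $\delta4^{-h-1}$. With probability at least $1-\delta/2$, no interval errs; assume this from now on. In each leaf, $v\ne z_I$ on a set of measure at most $2a$. Each split interval has $\mu(I)>a$. Each leaf has length at least $a$.

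Let $Z=\sum\sqrt{|I|}$, summed over all processed intervals. We claim that

$$Z^2/a=O(V(\mathcal P,a))\quad\text{for every }\mathcal P.\tag{3}$$

Cut each $J\in\mathcal P$ into at most $\mu(J)/a+1$ intervals $E$ with $\mu(E)\le a$. By Cauchy–Schwarz,

$$\sum_E\sqrt{|E|}\le\sum_J\sqrt{|J|(\mu(J)/a+1)}=\sqrt{aV(\mathcal P,a)}.$$

No split interval lies inside an $E$. Each $E$ therefore meets at most two split intervals of any given length $d$. If there are $n_d$ split intervals of that length, then $n_dd\le\sum_E\min\{|E|,2d\}$. Summing geometric series over $d=R2^{-h}$ gives

$$\sum_dn_d\sqrt d\le\sum_E\sum_d\min\{|E|/\sqrt d,\,2\sqrt d\}=O\Big(\sum_E\sqrt{|E|}\Big).$$

Every processed interval is the root or a child of a split interval, and $\sqrt R\le\sum_E\sqrt{|E|}$. This proves (3).

At depth $h$ we have $(h+1)|I|=O(\sqrt{R|I|})=O(Z\sqrt{|I|})$. All the tests together therefore cost $O((Z^2/a)\ln(1/\delta))$.

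**Sampling.** Let $\lambda=2400$. Cut each leaf $I$ into $t_I=\lceil\lambda Z\sqrt{|I|}/a\rceil$ equal strata, of length $\beta_I$. Then

$$\sum_It_I\le2\lambda Z^2/a,\qquad\sum_I\beta_I\le a/\lambda.$$

At one uniform point of each stratum, apply Lemma 1 with $z=z_I$ and $\phi=a/|I|$, obtaining $X$. Estimate the stratum's count by $\beta_IX$ if $z_I=0$, and by $\beta_I(1-X)$ otherwise.

These estimates are independent and unbiased. Their variances sum to at most $10\beta_I(2a+a)$ within $I$, and thus to at most $30a^2/\lambda$ overall. By Kolmogorov's maximal inequality, all partial sums are accurate to $a/2$ with probability at least $0.95$. Extending them to a step function adds an error of at most $a/\lambda$.

The expected cost within $I$ is at most $15t_I$. Abort the run, returning the zero function, if its cost reaches $300\sum_It_I$. A run then succeeds with probability at least $0.9$. The pointwise median of $O(\ln(1/\delta))$ runs is accurate everywhere with probability at least $1-\delta/2$. The cost bound follows from (3). ∎

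### A.3 Proof of Lemma 5

Let $x_h=A2^{-h}$ for $0\le h\le h_{\max}$, where $h_{\max}$ is the last index with $x_h\ge r_0$. Let $h^{**}\ge h^*$ be the last index with $p(x_h)<e^\alpha u$. Call the indices in $[h^*,h^{**}]$ *good*. For good $h$, (1) gives

$$p(x_h)\le e^\alpha p(x_{h^{**}})<e^{2\alpha}u,\qquad p(x_{h+1})\ge e^{-\alpha}p(x_{h^*+1})>e^{-\alpha}u,\tag{4}$$

the second provided $h<h_{\max}$.

A *stage* of length $t$, a multiple of 4, starts by giving index $h$ the weight $(h+1)^{-2}$. It then makes $t$ probes. Each probe tests $x_h$ at level $u$, where $h$ is a weighted median. On "low" it halves the weights of all indices $\le h$. On "high" it halves those of all indices $\ge h$.

The stage then sorts the probed indices, with multiplicity, and takes those in positions $t/4$, $t/2$, and $3t/4$ as candidates. It accepts a candidate $h$ if both of the following hold, each decided by a majority of $t$ tests:

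- $x_h$ is low at level $e^{2\alpha}u$;
- $h=h_{\max}$, or $x_{h+1}$ is high at level $e^{-2\alpha}u$.

SKIP runs stages of lengths $t_0,2t_0,4t_0,\dots$, and returns $x_h$ for the first accepted candidate.

By the Azuma–Hoeffding inequality, a stage has no wrong majority and at most $t/10$ wrong probes, except with probability $7e^{-t/200}$. For suitable $t_0=O(\ln(1/\delta))$, this holds in all stages with probability at least $1-\delta$. On that event, every accepted candidate satisfies the conclusion of the lemma, and by (4) every good candidate is accepted.

It remains to bound the length of the last stage. The total weight starts below 2, and each probe multiplies it by at most $3/4$. The weight of $h^*$ is halved only by wrong probes and by probes at good indices. If there are $t'$ of the latter, then

$$(h^*+1)^{-2}\,2^{-t'-t/10}\le2(3/4)^t.$$

For $t\ge20\log_2(2(h^*+1)^2)$, this forces $t'>t/4$. Good probes are consecutive in sorted order, so some candidate is then good. The stage lengths thus sum to $O(\ln((h^*+2)/\delta))$, and each test costs $O(w(u))$. ∎

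### A.4 Proof of Theorem 3

Here $p$ and $S$ refer to the input list, while $g$ is the interpolated precision of $T$. Closeness gives $e^{-26\epsilon}\le p/g\le e^{26\epsilon}$ on $[r_0,N]$. The subroutine calls fail with total probability at most $\delta/2+2\sum_k\delta_k<\delta$. Assume that none fails.

**Accuracy.** We maintain the invariant $s\le S(R)=O(s)$, which holds initially by Lemma 3. The scan error is at most $\alpha S(R)/20$. Since $S$ is continuous, the definition of $A$ gives

$$0.24\,S(R)\le S(A)\le0.26\,S(R).\tag{5}$$

So $\tilde p$ is within a factor $e^\alpha$ of $p$ on $[A,R]$. In particular $p(A)\le u:=e^{5\alpha}b$, as SKIP requires.

For the new $R$ and all $x\in[R,A]$, (1) and Lemma 5 give

$$e^{-2\alpha}b\le e^{-\alpha}p(A)\le p(x)\le e^\alpha p(R)<e^{9\alpha}b.$$

As $e^{9\alpha}\le1+\epsilon$, step 5 is accurate and restores the invariant.

**Progress.** Call the values $A_1>A_2>\cdots$ of $A$ that exceed $r_0$ *anchors*. Let $R$ be the result of the skip from $A_k$, and let $y=\max\{R/2,r_0\}$. By (1), $S(y)\ge e^{-\alpha}S(R)/2$, so by (5) the next value of $A$ is below $y$. If it is an anchor, then $y=R/2>r_0$, and

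$$p(A_{k+1})\ge e^{-\alpha}p(R/2)>e^{-3\alpha}u\ge e^\alpha p(A_k).\tag{6}$$

Put $A_0=N$. By (5),

$$G(A_{k+1})\le0.26\,e^{52\epsilon}G(A_k)<G(A_k)/2.$$

The indices $j_k$ defined by $\rho_{j_k+1}<A_k\le\rho_{j_k}$, for $k\ge1$, are therefore strictly increasing and lie in $\{1,\dots,n\}$.

Assign $A_k$ to the block $i(k)$ containing $j_k$. All anchors of block $i$, except possibly the last, have $g(A_k)\in[\pi_{c_i},e^\epsilon\pi_{c_i}]$. By (6), each block has $O(1)$ anchors. Hence $k=O(i(k))$.

**Cost.** Let $a$ be $\epsilon$ times the number of positives in $T$. On $[r_0,N]$, the counts of the input and of $T$ differ by at most $25a$. In a partition with no cut in $(0,r_0)$, their values of $\mu(J)$ thus differ by at most $50a$. By Lemmas 3 and 4 and by (2), COUNT and the first scan cost $O(W\ln(1/\delta))$.

By Lemmas 4 and 5 and by (2), the skip from $A_k$ and the following scan cost

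$$O\big(w(g(A_k))\,\ln(k(h^*+2)/\delta)\big).\tag{7}$$

If $h^*\le2$, this is at most a constant times term $i(k)$ of $D(g)$.

Otherwise let $x=A_k2^{-h^*}\ge r_0$. Since $p(x)\le u\le e^{6\alpha}p(A_k)$, we have $g(x)\le e^{53\epsilon}g(A_k)<2g(A_k)$. It follows that $G(x)<2^{-(j_k+h^*-1)}G(N)$. So the $h^*-1$ indices $j=j_k+1,\dots,j_k+h^*-1$ satisfy

$$\rho_j\in[x,A_k],\qquad\pi_j\in[g(A_k),\,e^{53\epsilon}g(A_k)].$$

They meet only $O(1)$ blocks. One of these, say block $i$, has $\ell_i=\Omega(h^*)$. It also has $i(k)\le i\le i(k)+O(1)$ and $w(g(A_k))=O(w(\pi_{c_i}))$. Thus (7) is at most a constant times term $i$ of $D(g)$.

Each term is charged $O(1)$ times, so the total cost is $O(H(T))$. ∎

### A.5 Proof of Theorem 4

The last assertion follows from Theorems 3 and 5. For the first, we have $w(\pi_{c_i})\le2e^{-(i-1)\epsilon}/(\epsilon^2p(N))$ and $i\ell_i\le L^2$. With (2), this gives

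$$H=O\left(\frac{\min\{K+1,1/\epsilon\}\ln(L/\delta)}{\epsilon^2p(N)}\right).$$

Since $K\le L$, it suffices to show that $K\le4\,\mathrm{OPT}+4$.

For $i+4\le K$, put $x=\rho_{c_{i+4}}$, $y=\rho_{c_i}$, and $r=\lceil\rho_{c_{i+3}}\rceil$. Then $x<r<y-m$, and

$$S(r)\ge2e^{-\alpha}S(x),\qquad p(r)\ge e^{-2\alpha}\pi_{c_{i+3}}>e^{2.8\epsilon}\bar p(y).$$

If no query lies in $(x,y)$, the lower boundary of the envelope at $r$ is at most

$$\max\{S(x)/r,\ \bar p(y)\}<p(r)/(1+\epsilon)^2.$$

The upper boundary is at least $p(r)$, so the envelope is not a certificate. The intervals $(x,y)$ for $i=1,5,9,\dots$ are disjoint. Hence $\mathrm{OPT}\ge\lfloor(K-1)/4\rfloor$. ∎

### A.6 A Testing Lemma

Write $\chi(q,q')=(q-q')^2/(q'(1-q'))$, with $\chi(q,q)=0$. This is the $\chi^2$-divergence between two Bernoulli laws, and is jointly convex.

**Lemma 6.** *Let $g$ and $M$ be as in Theorem 5. Let $U_1,\dots,U_k$ be intervals such that no item meets two of them. Let $\omega_1\ge\dots\ge\omega_k>0$, and let $\ell_1,\dots,\ell_k$ be positive integers. Suppose shapes $g_\theta$, indexed by $\theta\in\prod_i\{1,\dots,2\ell_i\}$, have densities $q_\theta$ and satisfy:*

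*(a) $(1-19\epsilon)g\le g_\theta\le g$.*

*(b) On $U_i$, $q_\theta$ depends only on $\theta_i$, and $\chi(q_\theta,q_{\theta'})\le1/\omega_i$ for all $\theta,\theta'$. Elsewhere $q_\theta$ does not depend on $\theta$.*

*(c) Any two of the shapes differ by a factor at least $e^{3\epsilon}$ somewhere in $[r_0,N]$.*

*Then $M=\Omega\big(\Gamma\sum_i\omega_i\ln(i\ell_i/\delta)\big)$.*

*Proof.* We may assume that the algorithm always stops within $M$ annotations.

**From shapes to lists.** Let $\gamma=\alpha g(N)/\ln N$. Given $\theta$, draw the labels independently, with item $j$ positive with probability

$$q_{\theta,j}=(1-\alpha)\int_{j-1}^jq_\theta+\gamma\ln(N/j).$$

The expected precision at rank $r$ is

$$P(r)=(1-\alpha)g_\theta(r)+\frac\gamma r\sum_{j\le r}\ln(N/j).$$

The geometric mean of $1,\dots,r$ is at most $(r+1)/2$, and $q_\theta\le g_\theta(r)$ beyond $r$. So $q_{\theta,j}\le P(r)-\gamma\ln2$ for all $j>r$.

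By Hoeffding's inequality, every run of at least $m_0=m_0(g(N))$ consecutive labels has an average within $\gamma/3$ of its expectation, except with probability $2N^2e^{-2m_0\gamma^2/9}\le\delta$. On this event, for $r_1\ge\tilde r$ and $r_2\ge r_1+m$, the average label on $(r_1,r_2]$ is at most $P(r_1)-\gamma/3\le p(r_1)$. The list is therefore weak monotone. Since $g_\theta\ge0.8\,g(N)$, its precision is also within a factor $e^{2\alpha}$ of $g_\theta$ at the integers of $[r_0,N]$. By (a), it belongs to $\mathcal N(g)$.

Rounding the point in (c) up to an integer leaves a separation of at least $e^{3\epsilon-\alpha}>e^{2(\epsilon+2\alpha)}$. A correct output therefore determines $\theta$. Taking $\theta$ uniform, we can recover it from the transcript with probability at least $1-2\delta$. We include the algorithm's random seed in the transcript.

**Information in one item.** Fix $\theta$ and an item $j$, and let $M_j$ count its annotations. Let $P_0,P_1$ be the laws of the transcript when its label is set to 0 or 1. Put $h^2=\int(\sqrt{P_1}-\sqrt{P_0})^2$. We claim that

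$$h^2\le8\,\mathbb E_\theta M_j/\Gamma.\tag{8}$$

The two laws agree until item $j$ is first annotated, so $h^2\le\int|P_1-P_0|\le2\,\mathbb E_\theta M_j$. This proves (8) for $\eta\le1/4$. For $\eta>1/4$ and each $z\in\{0,1\}$, the chain rule gives

$$h^2\le\mathrm{KL}(P_z\|P_{1-z})=(1-2\eta)\ln\frac{1-\eta}\eta\;\mathbb E_{P_z}M_j\le\frac4\Gamma\,\mathbb E_{P_z}M_j.$$

Averaging over the label proves (8).

Now change only item $j$'s probability, from $q=q_{\theta,j}$ to $q'$. The KL divergence between the resulting transcript laws is at most their $\chi^2$-divergence, which is

$$(q-q')^2\int\frac{(P_1-P_0)^2}{q'P_1+(1-q')P_0}\le\chi(q,q')\int\frac{(P_1-P_0)^2}{P_1+P_0}\le2\chi(q,q')\,h^2.\tag{9}$$

**Information in one window.** The likelihood $\Lambda_\theta$ of a transcript is a factor independent of $\theta$, times one factor per item. The factor of item $j$ depends on $\theta$ only through $q_{\theta,j}$. Thus $\mathbb E_\theta\ln(\Lambda_\theta/\Lambda_{\theta'})$ is the sum over items of the single-item divergences just bounded.

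Suppose $\theta'$ differs from $\theta$ only in coordinate $i$. By (b) and convexity, $\chi(q_{\theta,j},q_{\theta',j})\le1/\omega_i$ for items meeting $U_i$, and it is zero for all others. Let $M(U_i)$ count the annotations of the former. Then (8) and (9) give

$$\omega_i\,\mathbb E_\theta\ln(\Lambda_\theta/\Lambda_{\theta'})\le16\,\mathbb E_\theta M(U_i)/\Gamma.\tag{10}$$

The same factorization shows that the posterior of $\theta$ is a product $\prod_i\nu_i$, and that $\Lambda_\theta/\Lambda_{\theta'}=\nu_i(\theta_i)/\nu_i(\theta_i')$. Average (10) over uniform $\theta$ and an independent uniform $\theta_i'$, and sum over $i$. This gives

$$\sum_i\omega_i\,\mathbb EJ_i\le\frac{16M}\Gamma,\qquad J_i=\sum_t\Big(\nu_i(t)-\frac1{2\ell_i}\Big)\ln\nu_i(t).$$

Here $J_i\ge0$ is the sum of the two KL divergences between $\nu_i$ and the uniform law.

**Information required.** Let $e_i=1-\max_t\nu_i(t)$. Successful recovery implies $\mathbb E\prod_i(1-e_i)\ge1-2\delta$. By Markov's inequality, $\prod_i(1-e_i)\ge1-4\delta$ with probability at least $1/2$. Since $\prod_i(1-e_i)\le1/(1+\sum_ie_i)$, on that event $\sum_ie_i\le5\delta\le1/4$.

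Data processing, applied to the indicator of the most likely value, then gives

$$J_i\ge\Big(1-e_i-\frac1{2\ell_i}\Big)\ln\frac{(1-e_i)(2\ell_i-1)}{e_i}\ge\frac14\ln\frac{3\ell_i}{4e_i}.$$

Subject to $\sum_ie_i\le5\delta$, the sum $\sum_i\omega_i\ln(1/e_i)$ is minimized at $e_i=5\delta\omega_i/\sum_l\omega_l\le5\delta/i$. Therefore

$$\frac{16M}\Gamma\ge\frac18\sum_i\omega_i\ln\frac{3i\ell_i}{20\delta}\ge\frac1{24}\sum_i\omega_i\ln\frac{i\ell_i}\delta.\qquad∎$$

### A.7 Constructions Proving Theorem 5

**The term $D(g)$.** Assume $K\ge1$. Select a residue class of block indices modulo 6 that contributes at least $D(g)/6$. For each selected $i$, let

$$U_i=[x_i,y_i]=[\rho_{c_{i+1}-1},\,\rho_{c_i-1}]\subseteq[r_0,N].$$

Across this window, $G$ grows by the factor $2^{\ell_i}$. No item meets two selected windows, since $x_{i-6}\ge32y_i$.

Within window $i$, put $s_t=2^{t/2}G(x_i)$. For $1\le t\le2\ell_i$, let $\Phi_t(s)$ equal $s$ for $s\le s_{t-1}$, equal $(1-3\epsilon)s$ for $s\ge s_t$, and be linear in between. Its slope lies in $[1-11\epsilon,1]$, and $\Phi_t(s)/s$ is non-increasing. Define

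$$\frac{g_\theta(x)}{1-\epsilon}=\begin{cases}g(x)&\text{to the left of all windows},\\ \Phi_{\theta_i}(G(x))/x&\text{on }U_i,\\ \min\{g(x),(1-3\epsilon)g(y_i)\}&\text{from }y_i\text{ to the next window, or to }N.\end{cases}$$

The pieces agree at the start of the next window, because

$$g(x_{i-6})\le\pi_{c_{i-5}}\le e^{-4\epsilon}\pi_{c_{i-1}}\le(1-3\epsilon)g(y_i).$$

So $g_\theta$ is a shape satisfying (a), and it does not depend on $\theta$ outside the windows. If $\theta_i=t<\theta_i'$, the two shapes have ratio $1-3\epsilon$ where $G=s_t$. This gives (c).

On $U_i$, all the densities lie in $[(1-11\epsilon)q,\,q]$, where $q=(1-\epsilon)G'$. Moreover $q\le(1-\epsilon)u$, with $u=g(x_i)\le e^\epsilon\pi_{c_i}$. Since $1-q\ge(1-u+\epsilon)/2$,

$$\chi(q_\theta,q_{\theta'})=O\Big(\frac{\epsilon^2q}{1-q}\Big)=O\Big(\frac1{w(u)}\Big)=O\Big(\frac1{w(\pi_{c_i})}\Big).$$

Thus (b) holds with weights equal to a small constant times $w(\pi_{c_i})$, and these are non-increasing in $i$. The $k$th selected index is at most $6k$, so Lemma 6 gives $M=\Omega(\Gamma D(g))$.

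**The term $W\ln(1/\delta)$.** Now let $g=\bar p$, $a=\epsilon S(N)$, and $y=\max\{\rho_1,r_0\}$. Since $\bar p$ is constant on $(0,r_0]$, we have $\bar p(y)=\pi_1$. Write $\bar S(J)$ for the increment of $\bar S$ over $J$, and put $\bar\mu(J)=\min\{\bar S(J),|J|-\bar S(J)\}$.

Cut $(y,N]$ greedily into *full cells* with $\bar\mu=a$, followed by at most one cell with $\bar\mu<a$. Let $S^\flat$ equal $\bar S$ on $(0,y]$ and interpolate it linearly on each cell. Let $q^\flat$ be its derivative. On the cells, $|S^\flat-\bar S|\le a\le2\epsilon\bar S$. Also, $S^\flat(x)/x$ is a shape, as it is monotone on each cell and agrees with $\bar p$ at the endpoints.

Put $q_*=7\epsilon p(N)$ and

$$g_1(x)=(1-14\epsilon)S^\flat(x)/x+q_*.$$

This shape has density $q=(1-14\epsilon)q^\flat+q_*\in[q_*,1-q_*]$. With $\sigma(u)=\sqrt{u(1-u)}$, define

$$F(x)=\int_0^x\sigma(q),\qquad g_2(x)=g_1(x)\Big(1-3\epsilon\frac{F(x)}{F(N)}\Big).$$

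The function $g_2$ is non-increasing. The pair $g_1,g_2$ satisfies (a), and satisfies (c) at $N$.

Let $q_2$ be the derivative of $xg_2(x)$. Concavity of $\sigma$ gives $F(x)\le x\sigma(g_1(x))$. Since $u/\sigma(u)$ is increasing and $q\le g_1$, we also have $q\,\sigma(g_1)\le g_1\sigma(q)$. Hence

$$0\le q-q_2=\frac{3\epsilon}{F(N)}\big(qF(x)+xg_1\sigma(q)\big)\le\frac{6a\,\sigma(q)}{F(N)}.\tag{11}$$

Because $F(N)\ge N\sigma(q_*)$ and $\sigma(q)/q\le\sigma(q_*)/q_*$, the right side is at most $6q/7$. So $g_2$ is a shape, and $\sigma(q_2)^2\ge\sigma(q)^2/7$. By (11), both $\chi(q,q_2)$ and $\chi(q_2,q)$ are at most $252a^2/F(N)^2$. Lemma 6, with the single window $(0,N]$, gives

$$M=\Omega\big(\Gamma\,(F(N)/a)^2\ln(1/\delta)\big).$$

It remains to prove that $W=O((F(N)/a)^2)$. Use the partition consisting of $(0,y]$ and the cells. At all its endpoints $0\le\bar S-S\le a$, so each part has $\mu\le\bar\mu+a$. It therefore suffices to show

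$$\sum_J\sqrt{|J|(\bar\mu(J)+2a)}=O(F(N)).$$

Concavity gives $\sigma(q)\ge(1-14\epsilon)\sigma(q^\flat)$. We treat the three kinds of parts in turn.

- *Full cells.* Each has $\int_J\sigma(q^\flat)=\sqrt{\bar S(J)(|J|-\bar S(J))}\ge\sqrt{a|J|/2}$. Together they contribute $O(F(N))$.
- *The remaining cell.* It contributes at most $\sqrt{3aN}$, and $F(N)\ge N\sigma(q_*)\ge\sqrt{aN}$.
- *The interval $(0,y]$.* Since $y\pi_1\le S(N)$, the square of its contribution is at most
$$2y^2\pi_1(1-\pi_1)+2aN\le2S(N)^2\frac{1-\pi_1}{\pi_1}+2aN.$$
On $(\rho_1,N]$ we have $q^\flat\le\pi_1$ and $\int q^\flat=S(N)/2$. Hence $\int\sigma(q^\flat)\ge\frac12S(N)\sqrt{(1-\pi_1)/\pi_1}$, and this contribution is $O(F(N))$ too.

Combining the two lower bounds gives $M=\Omega(\Gamma H(T))$. ∎

### A.8 Proof of Corollary 1

The upper bound is Theorem 4. For the lower bound, take the shape

$$g(x)=2p_{\min}\big(N/\max\{x,r_0\}\big)^{1/L}.$$

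Its values lie in $[2p_{\min},4p_{\min}]\subseteq(0,1/2]$, so $w(g)=\Omega(1/(\epsilon^2p_{\min}))$. Every list in $\mathcal N(g)$ has $p(N)\ge p_{\min}$.

For this shape, $n=\lfloor L-1\rfloor$ and $\pi_j=2p_{\min}2^{j/(L-1)}$ for $j\le n$. All blocks except possibly the last have length $\ell=1+\lfloor\epsilon(L-1)/\ln2\rfloor\le n$. There are $\lfloor n/\ell\rfloor=\Omega(\min\{L,1/\epsilon\})$ blocks of this length, and at least half of them have $i\ell\ge n/4$. Therefore

$$D(g)=\Omega\left(\frac{\min\{L,1/\epsilon\}\ln(L/\delta)}{\epsilon^2p_{\min}}\right),$$

and Theorem 5 completes the proof. ∎
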